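# A Short Proof of the Emulation Bound for Neuromorphic Control of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate-and-fire neurons can emulate a stabilizing static output feedback for a linear time-invariant (LTI) plant. Petri, Scheres, Steur and Heemels proved this for a single-input single-output plant and two non-leaky neurons whose amplitude-to-threshold ratios equal the feedback gain. Their theorem says that the spiking loop has no Zeno behavior and stays within $\gamma(\alpha_1+\alpha_2)$ of the continuous-time loop, and within $\gamma\max\{\alpha_1,\alpha_2\}$ if the neurons start at zero. Here $\alpha_1,\alpha_2$ are the spike amplitudes and $\gamma$ is an explicit gain. We prove the theorem by differentiating one function. The proof uses a cancellation of jumps due to Eilers et al. and measures each membrane potential from half its threshold. It needs no input-to-state stability theory, no Lyapunov function and no case distinction. It gives the single bound $\gamma(\alpha_1+\alpha_2)/2$, which implies both original bounds. An example shows that the factor $1/2$ cannot be lowered uniformly over plants and initial conditions.

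## I. Introduction

The neuromorphic controllers considered here act on a plant through impulses of fixed amplitude, timed by neuron models. Between impulses the plant runs in open loop, so stability has to come from the timing alone. First-order plants were analyzed in [4]. For LTI plants of any order, Petri, Scheres, Steur and Heemels [1] showed that two non-leaky integrate-and-fire neurons, matched to a stabilizing static output feedback, reproduce the trajectories of that feedback up to an error proportional to the spike amplitudes. This is their main result, [1, Theorem 4], and practical stability follows from it. Related designs with spiking communication and with graded spikes appear in [5] and [6].

The proof in [1] has two steps. The first bounds the running integral of the difference between the spike train and the feedback signal. The second introduces spiky-Input-to-State Stability (sISS) on a normed space of signals containing impulses. It establishes this property for stable LTI systems by integrating by parts between spikes and collecting the boundary terms.

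A shorter route was found by Eilers, Stapmanns, Dias and Pfister [2], who observed that a linear combination of the plant state and the membrane potentials has no jumps. Eilers and Pfister [3, Theorem 1] used this to bound the emulation error, and theirs is the simplest earlier argument we know. It estimates the new variable as in [2, Theorem 6], using a Lyapunov equation, Young's inequality with an optimized parameter, the comparison lemma and eigenvalue bounds. It covers leaky neurons, which we do not treat. However, it assumes zero initial potentials and does not recover the constant of [1].

The goal of this paper is a simpler proof of the full statement of [1, Theorem 4]. We keep the cancellation from [2] and replace the whole Lyapunov analysis by one use of the product rule. This integrating-factor step is classical, and it is applied to a scalar plant in the proof of [3, Theorem 3]. The new ingredient is to measure each potential from the middle of its range, and to bound the resulting initial term by the unused tail of the integral that defines $\gamma$. The two cases of [1, Theorem 4] then become one inequality, which improves the general bound by a factor of two. Half-threshold offsets are familiar from the conversion of artificial into spiking networks, where they are used to initialize the neurons [7]. Here the offset occurs only in the analysis, and the controller is unchanged.

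## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. If $F$ is Hurwitz, there are $c,\lambda>0$ such that $\|e^{Ft}\|\le ce^{-\lambda t}$ for all $t\ge0$. Signals with jumps are taken right-continuous, and $f(t^-)$ denotes a left limit. All our bounds pass to left limits, so this convention does not affect the results.

## III. System and neuromorphic controller

We use the model of [1]. The plant is

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0\in\mathbb R^{n_x}, \tag{1}
$$

where $u$ and $y$ are scalar, except in Section V-A.

**Assumption 1.** The gain $K>0$ is such that $\bar A:=A+BKC$ is Hurwitz.

Neuron $\ell\in\{1,2\}$ has a threshold $\Delta_\ell>0$, a spike amplitude $\alpha_\ell>0$ and a membrane potential $\xi_\ell$ with $\xi_\ell(0)\in[0,\Delta_\ell)$. Between spikes,

$$
\dot x=Ax,\qquad \dot\xi_1=r_1:=\max\{0,y\},\qquad \dot\xi_2=r_2:=\max\{0,-y\}. \tag{2}
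$$

When $\xi_\ell$ reaches $\Delta_\ell$, it is reset and the plant receives a Dirac impulse of weight $\alpha_1$ (for $\ell=1$) or $-\alpha_2$ (for $\ell=2$). Thus

$$
\xi_\ell(t)=0,\qquad x(t)=x(t^-)+(3-2\ell)\alpha_\ell B. \tag{3}
$$

The other potential is unaffected. If spikes coincide, their jumps are added.

From any state with $\xi_\ell\in[0,\Delta_\ell)$ for both neurons, the flow (2) is uniquely defined and the next spike occurs after a positive time or never. The jump (3) produces another such state. Hence there is a unique maximal solution on an interval $[0,T)$, with finitely many spikes in each compact subinterval. We have $T<\infty$ only if spiking times accumulate at $T$, which is the Zeno phenomenon.

The trajectory to be emulated is $\bar x(t):=e^{\bar At}x_0$, and the state emulation error is $\tilde x:=x-\bar x$. Under Assumption 1, the gain

$$
\gamma:=\|B\|+\int_0^\infty\|\bar Ae^{\bar As}B\|\,ds \tag{4}
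$$

is finite.

## IV. Emulation bound and practical stability

The next theorem contains [1, Theorem 4], with the same hypotheses and the same $\gamma$.

**Theorem 1.** *Consider (1)–(3) under Assumption 1, with $\alpha_1/\Delta_1=\alpha_2/\Delta_2=K$. For any $x_0\in\mathbb R^{n_x}$ and any $\xi_\ell(0)\in[0,\Delta_\ell)$, $\ell\in\{1,2\}$, the solution is defined for all $t\ge0$, has no Zeno behavior, and satisfies*

$$
|\tilde x(t)|\le\gamma\,\frac{\alpha_1+\alpha_2}{2}\qquad\text{for all }t\ge0. \tag{5}
$$

*In particular, $|\tilde x(t)|\le\gamma\max\{\alpha_1,\alpha_2\}\le\gamma(\alpha_1+\alpha_2)$.*

*Proof.* Since $0\le K\xi_\ell\le\alpha_\ell$, the signal

$$
q:=\Big(K\xi_1-\frac{\alpha_1}{2}\Big)-\Big(K\xi_2-\frac{\alpha_2}{2}\Big)
\quad\text{satisfies}\quad |q|\le\rho:=\frac{\alpha_1+\alpha_2}{2}. \tag{6}
$$

A spike of neuron $\ell$ changes $q$ by $-(3-2\ell)\alpha_\ell$, so $x+Bq$ is continuous by (3). Between spikes its derivative is $Ax+BKy=\bar Ax$, by (2). Hence, for fixed $t\in[0,T)$ and all but finitely many $s\in[0,t]$,

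$$
\frac{d}{ds}\Big[e^{\bar A(t-s)}\big(x(s)+Bq(s)\big)\Big]=-\bar Ae^{\bar A(t-s)}B\,q(s).
$$

The bracket is continuous and piecewise $C^1$, so integration over $[0,t]$ gives

$$
\tilde x(t)=-Bq(t)-\int_0^t\bar Ae^{\bar As}B\,q(t-s)\,ds+e^{\bar At}B\,q(0). \tag{7}
$$

As $\bar A$ is Hurwitz, $e^{\bar At}B=-\int_t^\infty\bar Ae^{\bar As}B\,ds$. Therefore

$$
|\tilde x(t)|\le\rho\Big(\|B\|+\int_0^t\|\bar Ae^{\bar As}B\|\,ds+\int_t^\infty\|\bar Ae^{\bar As}B\|\,ds\Big)=\rho\gamma .
$$

It follows that $y=C(\bar x+\tilde x)$ satisfies $|y|\le M$ on $[0,T)$ for some $M>0$. By (2), consecutive spikes of neuron $\ell$ are at least $\Delta_\ell/M$ apart. Spiking times thus cannot accumulate, and $T=\infty$. $\square$

Practical stability, which is [1, Corollary 2], follows with the improved constant.

**Corollary 1.** *Under the conditions of Theorem 1, there are $c,\lambda>0$, depending only on $\bar A$, such that $|x(t)|\le ce^{-\lambda t}|x_0|+\gamma(\alpha_1+\alpha_2)/2$ for all $t\ge0$.*

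*Proof.* Apply (5) to $x(t)=e^{\bar At}x_0+\tilde x(t)$. $\square$

**Remark 1.** Adding a constant to $q$ does not change the right-hand side of (7), but it does change the estimate obtained by taking norms. The argument in [1] works with $q-q(0)$, the running integral of $Ky-u$. For that choice, (7) is the formula reached in [1, Appendix D]. The range of $q-q(0)$ depends on the initial potentials, which is why two cases arise there. The papers [2] and [3] work with $K(\xi_1-\xi_2)$. The choice (6) confines $q$ to a symmetric interval that does not depend on the initial potentials.

**Remark 2.** For (1)–(3) with zero initial potentials, the proof of [3, Theorem 1] gives

$$
|\tilde x(t)|\le\big(\|B\|+2\sqrt{\kappa(P)}\,\|P\bar AB\|\big)\max\{\alpha_1,\alpha_2\},
$$

where $P\bar A+\bar A^\top P=-I$ and $\kappa(P)$ is the condition number of $P$. For $\bar A=\operatorname{diag}(-1,-m)$ with $m>1$ and $B=(1,0)^\top$, the factor in parentheses is $1+\sqrt m$, whereas $\gamma=2$. That estimate therefore does not imply [1, Theorem 4], even for zero initial potentials.

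**Remark 3.** The gain $\gamma$ is the length of the closed curve formed by the impulse response $e^{\bar As}B$, $s\ge0$, and the segment from $0$ to $B$. The Appendix uses this to give a second, geometric derivation of (5), which does not rely on the cancellation from [2].

## V. Generalizations

The proof of Theorem 1 is complete as it stands. We now show that the same computation covers the multi-input multi-output (MIMO) extension in [1] and the two intermediate theorems used there.

### A. MIMO LTI systems

Let $K\in\mathbb R^{n_u\times n_y}$ make $\bar A=A+BKC$ Hurwitz. Following [1, Section VIII-A], assign to each nonzero entry $K_{i,j}$ a pair of neurons driven by $y_j$, with

$$
\alpha_{\ell,i,j}/\Delta_{\ell,i,j}=|K_{i,j}|,\qquad \xi_{\ell,i,j}(0)\in[0,\Delta_{\ell,i,j}).
$$

The output of the pair is multiplied by the sign of $K_{i,j}$ and added to $u_i$. With sums taken over the nonzero entries, replace (6) by

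$$
q_i:=\sum_jK_{i,j}\Big[\Big(\xi_{1,i,j}-\frac{\Delta_{1,i,j}}2\Big)-\Big(\xi_{2,i,j}-\frac{\Delta_{2,i,j}}2\Big)\Big],
\qquad
\rho:=\frac12\sqrt{\sum_i\Big(\sum_j(\alpha_{1,i,j}+\alpha_{2,i,j})\Big)^2}.
$$

Then $|q|\le\rho$, the signal $x+Bq$ is continuous, and $\dot q=Ky$ between spikes. Since there are finitely many neurons, the rest of the proof applies unchanged. Solutions exist for all $t\ge0$ and satisfy $|\tilde x(t)|\le\gamma\rho$. This is half the bound that follows from the estimates in [1].

### B. Approximation and sISS properties

Let the two neurons be driven by any measurable, locally essentially bounded $y$, and let the gains $K_\ell:=\alpha_\ell/\Delta_\ell$ be arbitrary. Each neuron acts as a quantizer, a viewpoint developed in [8]. Its number of spikes in $[0,t]$ is the finite number

$$
j_\ell(t)=\Big\lfloor\frac1{\Delta_\ell}\Big(\xi_\ell(0)+\int_0^tr_\ell(s)\,ds\Big)\Big\rfloor,
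$$

and $\xi_\ell(t)$ is the remainder of this division. Hence

$$
K_\ell\int_0^tr_\ell(s)\,ds-\alpha_\ell j_\ell(t)=K_\ell\big(\xi_\ell(t)-\xi_\ell(0)\big).
$$

This error lies in $[-\alpha_\ell,\alpha_\ell]$, and in $[0,\alpha_\ell]$ if $\xi_\ell(0)=0$. The difference of the two errors is therefore at most $\alpha_1+\alpha_2$ in absolute value, and at most $\max\{\alpha_1,\alpha_2\}$ if both neurons start at zero. This is [1, Theorem 1].

Next, let $\dot z=Fz+Gv$ with $F$ Hurwitz. Let $v$ be a measurable, locally essentially bounded function plus a locally finite train of Dirac impulses at positive times, and put $V(t):=\int_{[0,t]}v$. Then $z-GV$ is locally absolutely continuous with derivative $Fz$. Integrating the derivative of $s\mapsto e^{F(t-s)}(z(s)-GV(s))$ gives

$$
z(t)=e^{Ft}z(0)+GV(t)+\int_0^tFe^{Fs}G\,V(t-s)\,ds.
$$

Consequently,

$$
|z(t)|\le|e^{Ft}z(0)|+\Big(\|G\|+\int_0^\infty\|Fe^{Fs}G\|\,ds\Big)\sup_{s\ge0}|V(s)|,
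$$

which is the sISS estimate of [1, Theorem 2].

## VI. Case study: optimality of the constant

An unstable first-order plant shows that (5) cannot be improved by a constant factor.

**Proposition 1.** *For any $\alpha_1,\alpha_2>0$ and any $\theta<1/2$, there are a plant, a gain, thresholds and initial conditions satisfying the conditions of Theorem 1 for which $\sup_{t\ge0}|\tilde x(t)|>\theta\gamma(\alpha_1+\alpha_2)$.*

*Proof.* Take $A=a\in(0,1)$, $B=-1$, $C=K=1$ and $\Delta_\ell=\alpha_\ell$. Then $\bar A=a-1<0$ and $\gamma=2$. For $\varepsilon\in(0,\alpha_1/2)$, let $x_0=\varepsilon$, $\xi_1(0)=\alpha_1-\varepsilon$ and $\xi_2(0)=0$.

Initially $x$ is positive and increasing, with $\dot x=a\dot\xi_1$. Neuron 1 thus fires when $x=(1+a)\varepsilon$, and $x$ jumps to $(1+a)\varepsilon-\alpha_1<0$. After that, $x$ is negative and decreasing, with $\dot x=-a\dot\xi_2$. Neuron 2 thus fires at a finite time $t_2$, and

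$$
x(t_2^-)=(1+a)\varepsilon-\alpha_1-a\alpha_2 .
$$

Since $\bar x>0$, we obtain $\sup_{t\ge0}|\tilde x(t)|\ge\alpha_1+a\alpha_2-(1+a)\varepsilon$. As $a\to1$ and $\varepsilon\to0$, the right-hand side tends to $\alpha_1+\alpha_2=\gamma(\alpha_1+\alpha_2)/2$. $\square$

Proposition 1 concerns the worst case. Smaller bounds may hold for a particular plant or for particular initial potentials.

## VII. Conclusions

The emulation theorem of [1], including the absence of Zeno behavior, follows from the identity (7) and the fact that each membrane potential stays within half a threshold of the middle of its range. The argument replaces the two original estimates by one bound with an optimal numerical factor, and it carries over to the MIMO network of [1].

## Appendix

### A geometric derivation of (5)

The idea is that a spike train is a trapezoidal rule. The argument is a closed-curve variant of the classical bound on the error of a Riemann sum by the total variation [9, Part II, Problem 9].

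Fix $t\in[0,T)$ and let $g(s):=e^{\bar A(t-s)}B$ for $s\le t$. The function $s\mapsto e^{\bar A(t-s)}x(s)$ has derivative $-g(s)Ky(s)$ between spikes, and it jumps by $(3-2\ell)\alpha_\ell g(s)$ when neuron $\ell$ fires. Hence $\tilde x(t)=\alpha_1E_1-\alpha_2E_2$, where

$$
E_\ell:=\sum_{i=1}^ng(\tau_i)-\frac1{\Delta_\ell}\int_0^tg(s)r_\ell(s)\,ds
$$

and $\tau_1<\dots<\tau_n$ are the spiking times of neuron $\ell$ in $(0,t]$, with $n=0$ allowed. It suffices to show that $|E_\ell|\le\gamma/2$.

Consider the closed curve that follows $g$ from $g(-\infty)=0$ to $g(t)=B$ and returns to $0$ along a segment. Its length is $\gamma$. The points $p_0:=0$, $p_i:=g(\tau_i)$ for $1\le i\le n$, and $p_{n+1}:=0$ cut it into consecutive arcs $\Gamma_0,\dots,\Gamma_n$, of lengths $L_0,\dots,L_n$. Put $c_i:=(p_i+p_{i+1})/2$. Every $p\in\Gamma_i$ satisfies

$$
|p-c_i|\le\tfrac12\big(|p-p_i|+|p-p_{i+1}|\big)\le L_i/2 .
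$$

With $\tau_0:=0$ and $\tau_{n+1}:=t$, define

$$
m_i:=\frac1{\Delta_\ell}\int_{\tau_i}^{\tau_{i+1}}g(s)r_\ell(s)\,ds .
$$

For $0<i<n$, the nonnegative weight $r_\ell/\Delta_\ell$ has mass one on $[\tau_i,\tau_{i+1}]$, by the firing rule. For $i\in\{0,n\}$ it has mass at most one, and the missing mass can be placed at the point $0\in\Gamma_i$. In both cases $m_i$ is an average of points of $\Gamma_i$, so $|m_i-c_i|\le L_i/2$. Since $p_0=p_{n+1}=0$, we have $E_\ell=\sum_{i=0}^n(c_i-m_i)$, and therefore $|E_\ell|\le\frac12\sum_{i=0}^nL_i=\gamma/2$. $\square$

## References

[1] E. Petri, K. J. A. Scheres, E. Steur, and W. P. M. H. Heemels, "Emulation-based neuromorphic control for the stabilization of LTI systems," arXiv:2511.11875, 2025.

[2] L. Eilers, J. Stapmanns, C. Dias, and J.-P. Pfister, "On the stability of event-based control with neuronal dynamics," arXiv:2511.18015, 2025.

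[3] L. Eilers and J.-P. Pfister, "Stability analysis of nonlinear spiking control systems," arXiv:2612.27257, 2026.

[4] E. Petri, K. J. A. Scheres, E. Steur, and W. P. M. H. Heemels, "Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective," in *IEEE Conference on Decision and Control*, 2024, arXiv:2409.06353.

[5] E. Petri, R. Postoyan, E. Steur, and W. P. M. H. Heemels, "Robust stabilization with spiking neuronal communication," arXiv:2609.05054, 2026.

[6] C. Fernandez Lorden, E. Petri, W. P. M. H. Heemels, and A. Franci, "Proportional neuro-impulsive control of SISO LTI systems," arXiv:2611.13043, 2026.

[7] T. Bu, J. Ding, Z. Yu, and T. Huang, "Optimized potential initialization for low-latency spiking neural networks," in *AAAI Conference on Artificial Intelligence*, 2022.

[8] B. A. Moser and M. Lunglmayr, "Quantization in spiking neural networks," arXiv:2305.08012, 2023.

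[9] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Springer, 1972.
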